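# Sphere packings and the separation needed to learn Gaussian mixtures from nearly linearly many samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider samples from a mixture of at most $k$ unit-covariance Gaussians in $\mathbb R^d$, with weights within a constant factor of $1/k$ and centers at least $c\sqrt d$ apart. For $k\ge 2^d$ and any fixed $c>0$, Chakraborty and Narayanan learn the centers from $\mathrm{poly}(k)$ samples. We ask when this polynomial can be made nearly linear.

For large $d$ there are two sharp thresholds for $c$. One, $a_d$, is for locating every center to within a small multiple of $\sqrt d$. The other, $b_d$, is for locating most centers. A fixed amount above a threshold, $O(k\log k)$ samples and polynomial time suffice. A fixed amount below it, $ke^{\Omega(d)}$ samples are necessary once $k$ is a large enough exponential in $d$.

We prove $\sqrt{32/27}-o(1)\le a_d\le 1.321$. The lower bound is asymptotically exact unless some spherical codes exceed the Chabauty–Shannon–Wyner bound by an exponential factor. We also prove that $b_d\to1$ if and only if the optimal sphere packing density is $2^{-d+o(d)}$.

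## 1 Introduction

If each sample from a Gaussian mixture carried the label of its component, $O(k\log k)$ samples would roughly locate all $k$ centers. Separation assumptions are meant to compensate for the missing labels. This paper studies how much separation compensates for them fully, when the separation may depend on the dimension but not on $k$.

Let $\gamma$ be the standard Gaussian density on $\mathbb R^d$, and put $\gamma_y=\gamma(\cdot-y)$. We consider mixtures
$$\mu=\sum_{y\in Y}w_y\gamma_y,\qquad |Y|\le k,\qquad \frac1{Wk}\le w_y\le \frac Wk,$$
where $k\ge2$ and the constant $W\ge1$ are known. The mixture has *separation* $\Delta$ if distinct points of $Y$ are at least $\Delta$ apart. It is *uniform* if $|Y|=k$ and all weights equal $1/k$.

Chakraborty and Narayanan [CN] use Fourier deconvolution to learn the centers to accuracy $d^{-O(1)}$ with $\mathrm{poly}(k)$ samples and time, provided that $k\ge2^d$ and the separation is $c\sqrt d$ for a fixed $c>0$. The degree of the polynomial is a large constant depending on $c$. We show that whether this degree can be lowered to one is a question about sphere packings and spherical codes.

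Write $f_Y=\sum_{y\in Y}\gamma_y$ for a finite set $Y$.

**Definition.** A point $y\in Y$ is *buried* in $Y$ if
$$\mathbb P_{x\sim\gamma_y}\big[f_{Y\setminus y}(x)\ge\gamma_y(x)\big]\ge\tfrac12 .$$
Let $a_d$ be the supremum of those $c$ for which some finite $c\sqrt d$-separated set has a buried point. Let $b_d\le a_d$ be the supremum of those $c$ for which some finite nonempty $c\sqrt d$-separated set has all its points buried.

Let $\delta_d$ be the optimal sphere packing density in $\mathbb R^d$, and put $\theta_d=2\delta_d^{1/d}$. Minkowski's bound $\delta_d\ge2^{-d}$ says that $\theta_d\ge1$. Let $N(d,\phi)$ be the largest number of unit vectors in $\mathbb R^d$ with pairwise angles at least $\phi$, and put $R(\phi)=\limsup_d d^{-1}\ln N(d,\phi)$. The Chabauty–Shannon–Wyner bound says that $R(\phi)\ge-\ln\sin\phi$ for $0<\phi<\pi/2$. See [CS] for both bounds. As far as we know, neither has been improved by an exponential factor.

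**Main Theorem.** *Fix $W\ge1$, $\tau>0$ and $0<\epsilon\le1/10$, and put $\zeta=\epsilon^2/3200$. There are a constant $C$ and an algorithm, using at most $Ck\ln k$ samples and $\mathrm{poly}(k,d)$ time, such that parts 1 and 2 hold for all sufficiently large $d$.*

1. ***Every center.***
   - *At separation $(a_d+\epsilon)\sqrt d$, with probability at least $0.9$, the output is within Hausdorff distance $\tau\sqrt d$ of $Y$.*
   - *At separation $(a_d-\epsilon)\sqrt d$, for every $k\ge e^{Cd}$, no estimator with at most $ke^{\zeta d}$ samples attains Hausdorff distance $\sqrt d/3$ with probability $2/3$ on all uniform mixtures.*

2. ***Most centers.***
   - *At separation $(b_d+\epsilon)\sqrt d$, with probability at least $0.9$, the output and $Y$ can be matched to within $\tau\sqrt d$ after deleting at most $ke^{-\zeta d}$ points from each.*
   - *At separation $(b_d-\epsilon)\sqrt d$, let $k\ge e^{Cd}$ and take any estimator that uses at most $ke^{\zeta d}$ samples and outputs at most $2k$ points. On some uniform mixture, the expected number of centers within $\sqrt d/3$ of its output is at most $ke^{-\zeta d}$.*

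3. ***The thresholds.*** *As $d\to\infty$,*
$$\sqrt{32/27}-o(1)\le a_d\le2^{0.401}+o(1),\qquad \theta_d-o(1)\le b_d\le1+8\sqrt{\ln\theta_d}+o(1).$$
*Hence $b_d\to1$ if and only if $\delta_d=2^{-d+o(d)}$. If $R(\phi)=-\ln\sin\phi$ for all $0<\phi\le\pi/3$, then $a_d\to\sqrt{32/27}$.*

Numerically, $\sqrt{32/27}=1.0886\ldots$ and $2^{0.401}=1.3204\ldots$. The degree of the running time depends on $\epsilon$ and $\tau$. The lower bounds apply to all estimators, efficient or not.

The example behind the constant $32/27$ is small enough to cover the whole range $k\ge2^d$ of [CN].

**Corollary.** *Fix $0<\epsilon\le1/10$, let $d$ be large, and let $k\ge2^d$. Consider uniform mixtures of separation $(\sqrt{32/27}-\epsilon)\sqrt d$. Learning their centers to Hausdorff distance $\sqrt d/3$ with probability $2/3$ requires more than $k\,2^{\epsilon^2d/100}$ samples. For $k=2^d$ this is $k^{1+\epsilon^2/100}$.*

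### 1.1 Earlier work on separated mixtures

Regev and Vijayaraghavan [RV] showed that $\sqrt{\log k}$ is the critical order of separation for polynomial sample complexity when $d=\Omega(\log k)$. Their lower bound requires a very small multiple of $\sqrt{\log k}$. For $d=O(\log k/\log\log k)$, Qiao, Guruganesh, Rawat, Dubey and Zaheer [Q+] improved on [CN] and identified the critical order as $d/\sqrt{\log k}$, up to doubly logarithmic factors. These thresholds concern polynomial sample complexity of unspecified degree.

Kwon and Caramanis [KC] obtained sample complexity nearly linear in $k$ at separation $C\sqrt{\log k}$. This requirement grows with $k$.

The closest work is that of Romanov, Bendory and Ordentlich [RBO]. For centers drawn uniformly from a sphere, they prove that learning is as easy as with labels below the capacity of the Gaussian channel, and substantially harder above it. They suggest that decoding error may govern the difficulty of other configurations too. Our results bear this out for worst-case configurations with separation of order $\sqrt d$. Above capacity, a typical center in their ensemble has a neighbor closer than $\sqrt d$, so that ensemble cannot yield the Corollary.

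| Reference | Centers | Samples |
|---|---|---|
| [CN] | separation $c\sqrt d$, any fixed $c>0$, $k\ge2^d$ | $\mathrm{poly}(k)$ |
| [KC] | separation $C\sqrt{\log k}$ | nearly linear in $k$ |
| [RBO] | random on a sphere | transition at channel capacity |
| This paper | separation $1.321\sqrt d$, large $d$, all $k$ | $O(k\log k)$ |
| This paper | separation $1.088\sqrt d$, large $d$, $k\ge2^d$ | at least $ke^{\Omega(d)}$ |

### 1.2 Contributions

1. We determine when the sample bound of [CN] can be made nearly linear, in terms of the geometric constants $a_d$ and $b_d$. Up to a vanishing window around each threshold, this can be done in polynomial time whenever it can be done at all.
2. We give an unconditional superlinear lower bound at a separation larger than $\sqrt d$. Raising its constant would give exponentially better spherical codes than the classical ones.
3. We show that the exponential tightness of Minkowski's bound is equivalent to a statement about learning Gaussian mixtures.

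### 1.3 Organization

Section 2 outlines the ideas, and Section 3 reduces the problem to two extreme situations. Sections 4 and 5 give the lower bounds and the algorithm. Section 6 estimates the thresholds and assembles the Main Theorem. Sections 7 and 8 discuss its scope and open problems. Proofs are in the appendices.

## 2 Outline of techniques

A buried center survives a slight contraction of the configuration, and its density then becomes exponentially smaller than the background. Moving such a center changes the mixture by only $e^{-\Omega(d)}/k$ in squared Hellinger distance. This gives the lower bounds. Conversely, a center that is not buried dominates the background exponentially after a slight dilation. Both facts follow from Gaussian isoperimetry, which Tillich and Zémor [TZ] used in a similar way to prove sharp decoding thresholds.

Above the thresholds, the regions where different components dominate are $\Omega(\sqrt d)$ apart. By concentration, a Gaussian can put appreciable mass on only one of them. A false center must therefore draw its support from atypical samples. We build a list of centers greedily and use it to discount samples that it already explains. Repeating this reduces the number of mistakes geometrically.

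To bury one center, we surround it with a maximal spherical code. To bury all centers, we use a dense packing. In the other direction, a well-separated set with all points buried has a neighborhood of small volume, and so can be used to improve any packing that is not dense.

## 3 Reduction to buried and clear centers

Throughout, $0<\epsilon\le1/10$ is fixed, $\beta_0=\epsilon^2/128$, and $d$ is large in terms of all fixed parameters. Define
$$\mathrm{ex}(y,Y)=\int\frac{\gamma_y^2}{f_Y},\qquad \Psi(Y)=\int\max_{y\in Y}\gamma_y .$$
We call $\mathrm{ex}(y,Y)$ the *exposure* of $y$. It decreases when points are added to $Y$. The function $\Psi$ is monotone and subadditive. The bound $\sum_y\gamma_y^2\le f_Y\max_y\gamma_y$ and the Cauchy–Schwarz inequality give
$$\sum_{y\in Y}\mathrm{ex}(y,Y)\le\Psi(Y)\le\Big(|Y|\sum_{y\in Y}\mathrm{ex}(y,Y)\Big)^{1/2}.\tag{1}$$
Say that $y$ is *$\beta$-clear* in $Y$ if
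$$\mathbb P_{x\sim\gamma_y}\big[f_{Y\setminus y}(x)>e^{-\beta d}\gamma_y(x)\big]\le e^{-\beta d}.$$

The next three lemmas are proved in Appendices B.1–B.3.

**Lemma 1.** *Let $Y$ be $\Delta$-separated, $y\in Y$, $1<\lambda\le2$, and $u=(\lambda-1)\Delta/4$.*

*(a) If $\lambda y$ is buried in $\lambda Y$, then $\mathrm{ex}(y,Y)\le2e^{-u^2/2}$.*

*(b) If $y$ is not buried in $Y$, then $\lambda y$ is $\frac{u^2}{2d}$-clear in $\lambda Y$.*

**Lemma 2.** *(a) If $Y$ is $(a_d+\epsilon)\sqrt d$-separated, then all its points are $\beta_0$-clear.*

*(b) If $Y$ is $(b_d+\epsilon)\sqrt d$-separated, then $\Psi(Y)\ge(1-2e^{-\beta_0d})|Y|$, and at most $4e^{-\beta_0d/3}|Y|$ of its points fail to be $(\beta_0/3)$-clear.*

The next lemma uses the bounds $0.9\le b_d\le a_d\le2$. They follow from Section 6, whose propositions rely only on Lemmas 1 and 2.

**Lemma 3.** *There is $C_1=C_1(\epsilon)$ such that the following sets exist, each nonempty and of size at most $e^{C_1d}$.*

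*(a) An $(a_d-\epsilon)\sqrt d$-separated set with a point of exposure at most $5e^{-\beta_0d}$.*

*(b) A $(b_d-\epsilon)\sqrt d$-separated set $S$ with $\Psi(S)\le2e^{-\beta_0d/4}|S|$.*

## 4 Analysis below the thresholds

The following statements are proved in Appendix B.4, by the methods of Le Cam and Assouad.

**Lemma 4.** *Let $Y$ and $Y'$ have $k$ points each, with $Y\setminus\{y\}=Y'\setminus\{y'\}$. The laws of $n$ samples from the two uniform mixtures have total variation distance at most*
$$\Big(\frac nk\big[\mathrm{ex}(y,Y)+\mathrm{ex}(y',Y')\big]\Big)^{1/2}.$$

**Proposition 5.** *Let $S$ be $\Delta$-separated, with $\Delta\ge0.8\sqrt d$, and suppose it has a point of exposure at most $p$. Let $k\ge2|S|$. No estimator with at most $k/(20p)$ samples attains Hausdorff distance $\sqrt d/3$ with probability $2/3$ on all uniform mixtures of separation $\Delta$.*

**Proposition 6.** *Let $S$ be nonempty and $\Delta$-separated, with $\Delta\ge0.8\sqrt d$ and $\Psi(S)\le p|S|$. Let $k\ge|S|$ and $q\ge1$ be integers. Take any estimator that uses $n$ samples and outputs at most $2k$ points. On some uniform mixture of separation $\Delta$, the expected fraction of centers within $\sqrt d/3$ of its output is at most*
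$$\frac2q+\sqrt{\frac{4pqn}k}.$$

## 5 Analysis above the thresholds

### 5.1 The learning algorithm

Fix $W\ge1$, $\tau>0$ and $0<\beta\le1/2$. Put
$$\alpha=\frac{\beta^2}{200},\qquad\rho=\min\Big\{\tau,\frac\alpha{30}\Big\},\qquad\eta=\frac{\rho^2}{10},\qquad t=\Big\lceil\frac2{\eta^2}\Big\rceil.$$
Let $m=2\lceil C_2\ln k\rceil$, where $C_2=C_2(W,\tau,\beta)$ is large, and let $n=\lceil Wkm\rceil$. For $z\in\mathbb R^d$ write
$$D_z=\{x:\|x-z\|^2\le(1+\rho^2/2)d\}.$$
Running time counts real arithmetic operations and exponentials. Using averages of a few samples as candidates is a standard device in clustering [IKI].

> **Algorithm 1.**
>
> 1. Draw $n$ samples, and let $\Gamma$ be the set of averages of their $t$-element subsets.
> 2. Draw new samples $x_1,\dots,x_n$, and set $T_0=\emptyset$.
> 3. For $j=0,\dots,\lfloor\log_2k\rfloor+1$:
>    - For $z\in\Gamma$, define
>    $$Q_j(z)=\Big\{x\in D_z:\sum_{z'\in T_j,\ \|z'-z\|>\sqrt d/5}\gamma_{z'}(x)\le e^{-\alpha d}\gamma_z(x)\Big\}.$$
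>    - Unmark all the $x_i$, set $T_{j+1}=\emptyset$, and scan $\Gamma$ in any order.
>    - Add $z$ to $T_{j+1}$ if it is more than $\sqrt d/5$ from every point already there and $Q_j(z)$ contains at least $m/2$ unmarked samples. In that case, mark $m/2$ of them.
> 4. Return the last set constructed.

The next two propositions are proved in Appendix C.

**Proposition 7.** *Suppose the mixture has separation $\sqrt d/2$, and that exactly $\ell$ centers are not $\beta$-clear in $Y$. For large $d$, with probability at least $0.95$, the output and $Y$ can be matched to within $\rho\sqrt d$ after deleting at most $49W^2\ell$ points from each.*

### 5.2 Estimating centers and weights accurately

One further step recovers the accuracy obtained in [CN].

**Proposition 8.** *Suppose $\ell=0$ in Proposition 7, and fix $C_0>0$. For large $d$, with $k\ln k\cdot d^{O(1)}$ further samples and polynomial time, one can estimate all centers to within $d^{-C_0}$ and all weights to relative error $d^{-C_0}$, with probability at least $0.9$.*

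## 6 Estimating the thresholds

The following are proved in Appendices B.5–B.7.

**Proposition 9.** *Fix $0<c<\sqrt{32/27}$. For large $d$, some $c\sqrt d$-separated set with at most $1.7^d$ points has a buried point.*

**Proposition 10.** *We have $\limsup a_d\le2^{0.401}$. If $R(\phi)=-\ln\sin\phi$ for all $0<\phi\le\pi/3$, then $\limsup a_d\le\sqrt{32/27}$.*

**Proposition 11.** *We have $\theta_d-o(1)\le b_d\le1+8\sqrt{\ln\theta_d}+o(1)$.*

*Proof of the Main Theorem.* Part 3 is Propositions 9–11. The upper bounds in parts 1 and 2 follow from Lemma 2 and Proposition 7, with $\beta=\beta_0/3$.

For the lower bounds, note that $\zeta=\beta_0/25$. Part 1 follows from Lemma 3(a) and Proposition 5. For part 2, apply Proposition 6 to the set in Lemma 3(b), with $q=\lceil e^{\beta_0d/24}\rceil$. If $n\le ke^{\beta_0d/8}$, the expected fraction is at most $6e^{-\beta_0d/24}\le e^{-\zeta d}$. ∎

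*Proof of the Corollary.* Apply Proposition 9 with $c=\sqrt{32/27}-\epsilon/2$, and contract the set to separation $(\sqrt{32/27}-\epsilon)\sqrt d$. Lemma 1(a), with $u=\epsilon\sqrt d/8$, gives a point of exposure at most $2e^{-\epsilon^2d/128}$. Proposition 5 applies because $2\cdot1.7^d\le2^d$. The claim follows from $(\ln2)/100<1/128$. ∎

## 7 Discussion

### 7.1 Why are there two thresholds?

Burying most centers requires the whole configuration to be dense. Burying one center requires only a shell around it, and the points of that shell need no neighbors on the outside. If the Minkowski and Chabauty–Shannon–Wyner bounds are both exponentially tight, then $1<c<\sqrt{32/27}$ is an intermediate regime. There, $O(k\log k)$ samples find all but an exponentially small fraction of the centers, while finding the rest can require $ke^{\Omega(d)}$ samples.

### 7.2 Can the numerical gap be closed?

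Progress at either end would have geometric consequences. Since $\theta_d-o(1)\le b_d\le a_d$, a proof that $\limsup a_d\le c$ gives $\delta_d\le(c/2+o(1))^d$. For $c=2^{0.401}$ this is the Kabatiansky–Levenshtein packing bound. A proof that $\limsup a_d>\sqrt{32/27}$ gives, at some fixed angle and in infinitely many dimensions, spherical codes exponentially larger than the Chabauty–Shannon–Wyner bound. Any better upper bound on $R(\phi)$ can be substituted directly into criterion (4) below.

## 8 Conclusion and open problems

In large dimension, the sample bound of [CN] can be made nearly linear in $k$ at separation $1.321\sqrt d$. At separation $1.088\sqrt d$ it cannot, already for $k=2^d$.

We have not determined the exponent of the sample complexity below the thresholds, and our value of $\zeta$ is not optimized. It is also open whether $b_d-\theta_d\to0$, and whether $a_d-b_d$ can be bounded away from zero without a hypothesis on packings.

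## A Technical facts

Let $G$ be a standard Gaussian vector, and let $B_s$ be the ball of radius $s$ about the origin.

**Concentration.** If a set has Gaussian measure at least $1/2$, then any set at distance at least $u$ from it has measure at most $e^{-u^2/2}$. Hence, of two sets at distance at least $2u$, one has measure at most $e^{-u^2/2}$. We also use
$$\mathbb P[\|G\|>2\sqrt d]\le e^{-d/2},\qquad\mathbb P\big[\,|\|G\|^2-d|>sd\,\big]\le2e^{-s^2d/8}\quad(0<s<1).$$
A sum of independent $[0,1]$-valued variables with mean at most $s/e^2$ exceeds $s$ with probability at most $e^{-s}$.

**Volumes.** Stirling's formula gives $\mathrm{vol}(B_{\sqrt d})=(2\pi e)^{d/2}e^{o(d)}$. A ball of radius $s$ contains at most $(1+2s/\Delta)^d$ points of a $\Delta$-separated set. Consequently, if $Y$ is $\sqrt d/5$-separated, then for every $x$,
$$\sum_{y\in Y,\ \|x-y\|>10\sqrt d}\gamma_y(x)\le\gamma(0)\sum_{j\ge10}(10j+11)^de^{-j^2d/2}\le e^{-40d}\gamma(0).\tag{2}$$

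**The Kabatiansky–Levenshtein bound** ([KL]; see also [CS, Chapter 9]). For $0<\phi\le\pi/3$,
$$R(\phi)\le-\ln\sin(\phi/2)-0.599\ln2.\tag{3}$$

## B Proofs

### B.1 Proof of Lemma 1

The case $|Y|=1$ is trivial. Otherwise, translate so that $y=0$, and put
$$L_\lambda(g)=\ln\frac{f_{\lambda Y\setminus0}(g)}{\gamma(g)}=\ln\sum_{z\in Y\setminus0}\exp\big(\lambda\langle g,z\rangle-\lambda^2\|z\|^2/2\big).$$
Suppose $\|g-g'\|\le u$. For $\|z\|\ge\Delta$ we have $u\|z\|-(\lambda-1)\|z\|^2/2\le-u\Delta$. So each exponent is at most $\lambda(\langle g',z\rangle-\|z\|^2/2-u\Delta)$. Since $\sum s_i^\lambda\le(\sum s_i)^\lambda$ for $s_i\ge0$,
$$L_\lambda(g)\le\lambda\big(L_1(g')-u\Delta\big).$$
Note also that $u\Delta\ge u^2/2$.

(a) The set $\{L_\lambda\ge0\}$ has measure at least $1/2$, and is at distance at least $u$ from $\{L_1<u\Delta\}$. Therefore
$$\mathrm{ex}(0,Y)=\mathbb E\,\frac1{1+e^{L_1(G)}}\le e^{-u^2/2}+e^{-u\Delta}\le2e^{-u^2/2}.$$

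(b) The set $\{L_1<0\}$ has measure at least $1/2$, and is at distance at least $u$ from $\{L_\lambda\ge-u\Delta\}$. The latter set therefore has measure at most $e^{-u^2/2}$. ∎

### B.2 Proof of Lemma 2

(a) Put $\lambda=(a_d+\epsilon)/(a_d+\epsilon/2)$. The set $Y/\lambda$ is $(a_d+\epsilon/2)\sqrt d$-separated, so it has no buried point. Apply Lemma 1(b), where $u=\epsilon\sqrt d/8$ and $u^2/2=\beta_0d$.

(b) The same argument shows that every nonempty subset of $Y$ has a point that is $\beta_0$-clear in that subset. We may therefore list $Y$ as $y_1,y_2,\dots$ so that each $y_i$ is $\beta_0$-clear in $\{y_j:j\ge i\}$. Put $h=f_Y-\max_y\gamma_y$. Repeated use of $s+s'=\max(s,s')+\min(s,s')$ gives
$$h=\sum_i\min\Big(\gamma_{y_i},\ \max_{j>i}\gamma_{y_j}\Big),$$
where an empty maximum is zero. Each summand has integral at most $2e^{-\beta_0d}$. Thus $|Y|-\Psi(Y)=\int h\le2e^{-\beta_0d}|Y|$.

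Now let $\beta=\beta_0/3$. Then
$$\sum_y\mathbb P_{\gamma_y}\big[f_{Y\setminus y}>e^{-\beta d}\gamma_y\big]\le\int\sum_y\min\big(\gamma_y,e^{\beta d}f_{Y\setminus y}\big)\le(1+e^{\beta d})\int h\le4e^{-2\beta d}|Y|.$$
For the middle inequality, use the second entry of the minimum for a maximizing $y$, and the first entry for all others. At most $4e^{-\beta d}|Y|$ of the probabilities can exceed $e^{-\beta d}$. ∎

### B.3 Proof of Lemma 3

(a) Take an $(a_d-\epsilon/2)\sqrt d$-separated set with a buried point, and contract it to separation $(a_d-\epsilon)\sqrt d$. By Lemma 1(a), the resulting set $Y$ has a point $y$ of exposure at most $2e^{-\beta_0d}$.

Let $S=Y\cap(y+B_{12\sqrt d})$, so that $|S|\le31^d$. If $\|x-y\|\le2\sqrt d$, then (2) gives $f_{Y\setminus S}(x)\le\gamma_y(x)\le f_S(x)$. Hence
$$\mathrm{ex}(y,S)\le2\,\mathrm{ex}(y,Y)+e^{-d/2}\le5e^{-\beta_0d}.$$

(b) In the same way, we obtain a $(b_d-\epsilon)\sqrt d$-separated set $Y$ in which every exposure is at most $2e^{-\beta_0d}$. By (1), $\Psi(Y)\le\sqrt2e^{-\beta_0d/2}|Y|$.

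Put $s=8/\beta_0$ and $S_v=Y\cap(v+B_{s\sqrt d})$. For all $x$ and $v$,
$$\max_{y\in S_v}\gamma_y(x)\le\mathbf 1_{\|x-v\|\le(s+2)\sqrt d}\,\max_{y\in Y}\gamma_y(x)+\sum_{y\in S_v}\gamma_y(x)\mathbf 1_{\|x-y\|>2\sqrt d}.$$
Integrate in $x$ and $v$, using $\int|S_v|\,dv=|Y|\,\mathrm{vol}(B_{s\sqrt d})$. This gives
$$\frac{\int\Psi(S_v)\,dv}{\int|S_v|\,dv}\le\Big(1+\frac2s\Big)^d\frac{\Psi(Y)}{|Y|}+e^{-d/2}\le2e^{-\beta_0d/4}.$$
So some nonempty $S_v$ satisfies the required inequality. It has at most $(1+3s)^d$ points. ∎

### B.4 Proofs of Lemma 4 and Propositions 5 and 6

*Lemma 4.* For the two mixture densities $\mu,\mu'$,
$$H^2:=\int(\sqrt\mu-\sqrt{\mu'})^2\le\frac1k\int\frac{(\gamma_y-\gamma_{y'})^2}{f_Y+f_{Y'}}\le\frac{\mathrm{ex}(y,Y)+\mathrm{ex}(y',Y')}k.$$
The total variation distance between the $n$-fold products is at most $\sqrt{nH^2}$. ∎

*Proposition 5.* Take two distant translates of $S$, with points $y$ and $y'$ of exposure at most $p$. Add distant points to obtain a $\Delta$-separated set $P$ of size $k+1$.

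Let $Y=P\setminus\{y'\}$ and $Y'=P\setminus\{y\}$. Their Hausdorff distance is at least $\Delta>2\sqrt d/3$, so no output is correct for both. Both exposures in Lemma 4 are at most $p$. The two success probabilities therefore sum to at most $1+\sqrt{1/10}<4/3$. ∎

*Proposition 6.* Take distant translates of $S$ with between $qk$ and $2qk$ points in total. Keep $qk$ of these points, and call them *sites*. Every set of sites has $\Psi\le2pqk$.

Divide the sites into $k$ groups of size $q$. Form $Y$ by choosing one site from each group, independently and uniformly. Choose a uniform group, let $y$ be its member of $Y$, and replace $y$ by an independent uniform site $y'$ of that group. Call the resulting set $Y'$.

The pairs $(Y,y)$ and $(Y',y')$ have the same law. By (1), each of $\mathrm{ex}(y,Y)$ and $\mathrm{ex}(y',Y')$ has expectation at most $2pq$. By Lemma 4 and Jensen's inequality, the expected total variation distance between the two sample laws is at most $\sqrt{4pqn/k}$.

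Each output point is within $\sqrt d/3$ of at most one site, and $y'$ is a uniform site independent of $Y$. So with data from $Y$, the output comes within $\sqrt d/3$ of $y'$ with probability at most $2/q$. With data from $Y'$, this probability is therefore at most $2/q+\sqrt{4pqn/k}$. But $y'$ is a uniform point of $Y'$, so the latter probability is the expected fraction of centers found, averaged over $Y'$. ∎

### B.5 Proof of Proposition 9

Let $U$ be a maximal set of unit vectors with pairwise inner products at most $2/3$. Put $s=c\sqrt{3d/2}$ and $Y=\{0\}\cup sU$. All distances in $Y$ are at least $s\sqrt{2/3}=c\sqrt d$. By (3), $|U|\le(2^{-0.599}\sqrt6+o(1))^d$, so $|Y|\le1.7^d$.

By maximality, every $x$ satisfies $\langle x,v\rangle\ge\frac23\|x\|$ for some $v\in U$. Also, $\gamma_{sv}(x)\ge\gamma(x)$ whenever $\langle x,v\rangle\ge s/2$. Hence $f_{Y\setminus0}(x)\ge\gamma(x)$ whenever
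$$\|x\|\ge\tfrac34s=c\sqrt{27/32}\,\sqrt d.$$
This event has Gaussian probability tending to one, so the origin is buried. ∎

### B.6 Proof of Proposition 10

We use a union bound restricted to the typical ball, as is standard for the Gaussian channel; compare [P]. Define
$$J(r)=\begin{cases}-\frac12\ln(1-r^2/4),&0<r\le\sqrt2,\\[2pt] \frac12(\ln2-1+r^2/2),&r\ge\sqrt2.\end{cases}$$
The inequalities $r^2(1-r^2/4)\le1$ and $\ln(r^2/2)\le r^2/2-1$ show that $J(r)\ge\ln r$.

Fix $c\ge1$, and write $\phi_r=2\arcsin(c/2r)$ for $r\ge c$. Then $\phi_r\le\pi/3$. We claim that
$$R(\phi_r)<J(r)\ \text{ for all }r\ge c\quad\Longrightarrow\quad\limsup a_d\le c.\tag{4}$$

**One competing center.** Let $E=\{x:\|x\|^2\le d+d^{2/3}\}$. For $0\le s\le1$,
$$\int_E\min(\gamma,\gamma_z)\le\int e^{s(d+d^{2/3}-\|x\|^2)/2}\,\gamma^{\frac{1-s}2}\gamma_z^{\frac{1+s}2}=e^{s(d+d^{2/3})/2}(1+s)^{-d/2}e^{-(1+s)\|z\|^2/8}.$$
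Choose $1+s=(1-r^2/4)^{-1}$ if $r\le\sqrt2$, and $s=1$ otherwise. For $\|z\|\ge r\sqrt d$, the integral is then at most $e^{-J(r)d+o(d)}$.

**Summing over shells.** Fix $c'>c$, and let $Y\ni0$ be $c'\sqrt d$-separated. By (2), points of norm greater than $12\sqrt d$ contribute at most $\gamma/2$ to $f_{Y\setminus0}$ on $E$.

Cover the other nonzero points by a fixed finite family of shells $r\sqrt d\le\|z\|\le(r+(c'-c)/2)\sqrt d$, with $r\ge c$. The radial projections of a shell's points onto its inner sphere are $c\sqrt d$-separated. So the shell contains at most $N(d,\phi_r)$ points. Markov's inequality now gives
$$\mathbb P\big[f_{Y\setminus0}(G)\ge\gamma(G)\big]\le\mathbb P[G\notin E]+2\sum_{\text{shells}}N(d,\phi_r)e^{-J(r)d+o(d)}=o(1),$$
uniformly in $Y$. Thus the origin is not buried, which proves (4).

**The two applications.** If $c>2^{0.401}$, then (3) gives $R(\phi_r)\le\ln(2^{0.401}r/c)<\ln r\le J(r)$.

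Now suppose that $R(\phi)=-\ln\sin\phi$ on $(0,\pi/3]$, and let $32/27<c^2\le2$. The maximum of $2r^2-r^3$ over $r>0$ is $32/27$, attained at $r=4/3$. Hence, for $c\le r\le\sqrt2$,
$$0<\cos\phi_r=1-\frac{c^2}{2r^2}<\frac r2,$$
which gives $R(\phi_r)<J(r)$. For $r\ge\sqrt2$,
$$r^2\sin^2\phi_r=c^2\Big(1-\frac{c^2}{4r^2}\Big)\ge c^2\Big(1-\frac{c^2}8\Big)>\frac{736}{729}>1,$$
so $R(\phi_r)<\ln r\le J(r)$. Both assertions follow from (4). ∎

### B.7 Proof of Proposition 11

The optimal number of points per unit volume in a $\Delta$-separated subset of $\mathbb R^d$ is
$$\Lambda(\Delta)=\frac{\delta_d}{\mathrm{vol}(B_{\Delta/2})}=\frac{\theta_d^d}{\mathrm{vol}(B_\Delta)}.$$

**Lower bound.** This is the volume argument behind Poltyrev's capacity [P]. Put $c=b_d+\epsilon$. Restricting a nearly optimal packing to a large cube gives a finite nonempty $c\sqrt d$-separated set $Y$ with
$$\mathrm{vol}(Y+B_{2\sqrt d})\le\frac{2|Y|}{\Lambda(c\sqrt d)}.$$
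Each $\gamma_y$ has mass $1-o(1)$ on the shell $|\|x-y\|^2-d|\le d^{2/3}$. On that shell, its density is at most $(2\pi e)^{-d/2}e^{o(d)}$. Therefore
$$\frac{\Psi(Y)}{|Y|}\le o(1)+e^{o(d)}\Big(\frac c{\theta_d}\Big)^d.$$
By Lemma 2(b), the left side tends to one. So $b_d+\epsilon\ge\theta_d-o(1)$, and $\epsilon$ can be taken arbitrarily small.

**Upper bound.** We first show that every finite $\Delta$-separated set $Y$ satisfies
$$|Y|\le\Lambda(\Delta)\,\mathrm{vol}(Y+B_\Delta).\tag{5}$$
Embed $Y+B_\Delta$ in a large cubical torus, and let $P$ be a $\Delta$-separated subset of the torus of maximum size. Its number of points per unit volume is at most $\Lambda(\Delta)$. Every translate of $P$ has at least $|Y|$ points in $Y+B_\Delta$, since otherwise replacing those points by $Y$ would give a larger separated set. Averaging over translates proves (5).

Inequality (5) bounds the average number of balls covering a point of $Y+B_\Delta$. We combine this list-size bound with a sharp threshold, as [PSW] do for discrete channels.

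Suppose $1<c<b_d$. By Proposition 10, $c\le2$. Choose a $\sqrt d$-separated set $Y$ such that every point of $cY$ is buried. Lemma 1(a), with $u=(c-1)\sqrt d/4$, and (1) give
$$\Psi(Y)\le\sqrt2\,e^{-(c-1)^2d/64}|Y|.$$
On the other hand, $\max_y\gamma_y\ge(2\pi e)^{-d/2}$ on $Y+B_{\sqrt d}$. By (5),
$$\Psi(Y)\ge\theta_d^{-d}e^{-o(d)}|Y|.$$
Hence $(c-1)^2\le64\ln\theta_d+o(1)$, uniformly in $c$. ∎

## C Analysis of Algorithm 1

There are at most $n^t$ candidates and $O(\log k)$ rounds, so the running time is polynomial. Write $y_i$ for the center that generated $x_i$. In this appendix, "clear" means $\beta$-clear.

### C.1 Geometry

For $y\in Y$, put
$$K_y=\big\{x:\ |\|x-y\|^2-d|\le\eta d,\quad f_{Y\setminus y}(x)\le e^{-\beta d}\gamma_y(x)\big\}.$$
Call $x_i$ *good* if $x_i\in K_{y_i}$, and *bad* otherwise. If $y$ is clear, then $\gamma_y(K_y)\ge1-e^{-\Omega(d)}$.

For $x\in K_y$ and $y'\ne y$ we have
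$$\|x-y'\|^2\ge(1+2\beta-\eta)d.\tag{6}$$
Hence distinct sets $K_y$ are at distance at least $(\sqrt{1+2\beta-\eta}-\sqrt{1+\eta})\sqrt d\ge\beta\sqrt d/2$.

For $z\in\mathbb R^d$, let $\nu(z)$ be a nearest center, and let $\pi(z)$ be a center maximizing $\gamma_z(K_y)$. With $p=e^{-\beta^2d/32}$, we claim that
$$\sum_{y\ne\pi(z)}\gamma_z(K_y)\le3p.\tag{7}$$
By concentration, the sets $K_y$ cannot be split into two groups that each have mass greater than $p$. If the largest mass exceeds $p$, the others therefore total at most $p$. Otherwise, all masses are at most $p$, and a total greater than $3p$ would allow such a split.

A point of $T_j$ within $\rho\sqrt d$ of a center is a *proxy* for that center. Each center has at most one proxy in $T_j$, and each proxy belongs to one center. A candidate farther than $\rho\sqrt d$ from every center is *false*. Let $F_j$ be the set of false points in $T_j$, and $A_j$ the set of centers with no proxy in $T_j$.

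Let $M$ be a set of centers that all have proxies in $T_j$, and let $M'$ be the set of those proxies. Comparing terms within distance $10\sqrt d$ of $x$, and using (2) for the rest, gives
$$f_M\le e^{11\rho d}f_{M'}+e^{-40d}\gamma(0),\qquad f_{M'}\le e^{11\rho d}f_M+e^{-40d}\gamma(0).\tag{8}$$

### C.2 The good event

With probability at least $0.95$, all of the following hold, where $\kappa=10^{-3}$.

- **(E0)** Each center $y$ has a candidate $z_y\in\Gamma$ within $\eta\sqrt d$, and generates between $0.9m$ and $4W^2m$ of the $x_i$.
- **(E1)** Each clear center generates at most $\kappa m$ bad samples.
- **(E2)** If $z\in\Gamma$, $y\in Y$ and $\|z-y\|>\rho\sqrt d$, then at most $\kappa m$ samples from $y$ lie in $D_z$.
- **(E3)** For each $z\in\Gamma$,
$$\sum_{x_i\text{ good},\ y_i\ne\pi(z)}\min\Big\{1,\ e^{2\alpha d}\frac{\gamma_z(x_i)}{\gamma_{y_i}(x_i)}\Big\}\le\kappa m.$$
- **(E4)** For all $A\subseteq Y$ and $F\subseteq\Gamma$, write $M_z=Y\setminus(A\cup\{\nu(z)\})$. At most $\kappa m(|A|+|F|)$ indices $i$ satisfy, for some $z\in F$,
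$$y_i\in M_z\quad\text{and}\quad f_{M_z}(x_i)\le e^{-\alpha d/2}\gamma_z(x_i).$$

In each batch, the expected number of samples from a center lies in $[m,2W^2m]$. By Markov's inequality, the average of $t$ samples from $y$ is within $\eta\sqrt d$ of $y$ with probability at least $1/2$. Using disjoint $t$-tuples and Chernoff bounds, (E0) fails with probability $O(ke^{-\Omega(m/t)})$.

Now condition on $\Gamma$. Each quantity in (E1)–(E4) is a sum of independent $[0,1]$-valued variables. As $d\to\infty$, their means are bounded as follows.

- In (E1), the mean is $o(m)$ because the center is clear.
- In (E2), it is $o(m)$ by Chebyshev's inequality, since $\|y+G-z\|^2$ has mean $d+\|y-z\|^2$ and variance $2d+4\|y-z\|^2$.
- In (E3), it is at most $6W^2me^{2\alpha d}p=o(m)$, by (7).
- In (E4), it is at most $2W^2m|F|e^{-\alpha d/2}$, because $f_{M_z}$ has integral at most $e^{-\alpha d/2}$ over the set in question.

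So each instance of (E1)–(E3) fails with probability at most $e^{-\kappa m}$. An instance of (E4) with $|A|+|F|=s\ge1$ fails with probability at most $e^{-\kappa ms}$, and there are at most $(k+n^t)^s$ such instances. The union bound succeeds when $C_2$ is large.

We record one consequence. On $D_z\cap K_y$ we have $e^{2\alpha d}\gamma_z\ge\gamma_y$. Applying (E2) to $\pi(z)$ and (E3) to the other centers gives:
$$\text{if $z$ is false, then $D_z$ contains at most $2\kappa m$ good samples.}\tag{9}$$

### C.3 Proof of Proposition 7

Assume (E0)–(E4).

**Few false points are accepted.** Apply (E4) with $A=A_j$ and $F=F_{j+1}$. Let $z\in F_{j+1}$. Every center in $M_z$ is at least $\sqrt d/4$ from $z$, so its proxy appears in the sum defining $Q_j(z)$. By (8), on $Q_j(z)$,
$$f_{M_z}\le\big(e^{(11\rho-\alpha)d}+e^{-39d}\big)\gamma_z\le e^{-\alpha d/2}\gamma_z.$$

The points $z\in F_{j+1}$ mark $m|F_{j+1}|/2$ distinct samples. We count them according to their source.

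- Samples from $M_z$ number at most $\kappa m(|A_j|+|F_{j+1}|)$, by (E4).
- Samples from $\nu(z)$ number at most $\kappa m|F_{j+1}|$, by (E2).
- Good samples from $A_j$ number at most $2\kappa m|F_{j+1}|$, by (9).
- Bad samples from $A_j$ number at most $\kappa m|A_j|+4W^2m\ell$, by (E0) and (E1).

Adding and rearranging,
$$|F_{j+1}|\le5\kappa|A_j|+9W^2\ell.\tag{10}$$

**Few centers are missed.** Let $y\in A_{j+1}$ be clear and lie outside $\pi(F_j)\cup\nu(F_{j+1})$. The candidate $z_y$ was rejected in the construction of $T_{j+1}$.

An accepted point within $\sqrt d/5$ of $z_y$ would have nearest center $y$. It would then be a proxy for $y$ or a false point, and both are excluded. So $Q_j(z_y)$ had fewer than $m/2$ unmarked samples. Since $y$ has at least $0.8m$ good samples, at least $0.3m$ of them were marked or lie outside $Q_j(z_y)$.

First consider the marked samples. If $z$ is a proxy for $y'\ne y$, every point of $D_z$ is within $(1+2\rho)\sqrt d$ of $y'$. By (6), $D_z$ then misses $K_y$. So these samples were marked by false points. By (9), there are at most $2\kappa m|F_{j+1}|$ of them, summed over all such $y$.

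Next let $x\in K_y\setminus Q_j(z_y)$. Since $\|z_y-y\|\le\eta\sqrt d$, we have $x\in D_{z_y}$ and $\gamma_{z_y}(x)\ge e^{-2\eta d}\gamma_y(x)$. A proxy for $y$ does not appear in the sum defining $Q_j(z_y)$. By (8), the other proxies contribute at most
$$\big(e^{(11\rho-\beta)d}+e^{-39d}\big)\gamma_y(x)\le e^{-2\alpha d}\gamma_y(x).\tag{11}$$
It follows that
$$f_{F_j}(x)\ge\big(e^{-(\alpha+2\eta)d}-e^{-2\alpha d}\big)\gamma_y(x)\ge e^{-2\alpha d}\gamma_y(x).$$
Because $y\notin\pi(F_j)$, each such sample contributes at least one in total to the sums (E3) over $z\in F_j$. There are therefore at most $\kappa m|F_j|$ such samples, summed over all such $y$.

Combining the two counts and restoring the excluded centers,
$$|A_{j+1}|\le\ell+2|F_j|+2|F_{j+1}|.\tag{12}$$

**Convergence.** By (10) and (12),
$$|F_{j+2}|\le\tfrac1{100}\big(|F_j|+|F_{j+1}|\big)+10W^2\ell.$$
We have $F_0=\emptyset$ and $|F_1|\le5\kappa k+9W^2\ell$. Induction gives $|F_j|\le k2^{-j}+11W^2\ell$.

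For $j>\log_2k$ this implies $|F_j|\le12W^2\ell$. When $\ell=0$, we use here that $|F_j|$ is an integer. The bound applies to the last two sets constructed, so (12) shows that at most $49W^2\ell$ centers have no proxy in the output. ∎

### C.4 Proof of Proposition 8

On the good event, the output $T$ consists of exactly one proxy for each center. For the proxy $z$ of $y$, put
$$Q=\big\{x:\ \|x-z\|\le2\sqrt d,\quad f_{T\setminus z}(x)\le e^{-\alpha d}\gamma_z(x)\big\}.$$
On $K_y$ we have $\gamma_z\ge e^{-2\rho d}\gamma_y$, so (11) gives $K_y\subseteq Q$. Hence $\gamma_y(Q)\ge1-e^{-\Omega(d)}$. By (8), $f_{Y\setminus y}\le e^{-\alpha d/2}\gamma_z$ on $Q$. The other components therefore give $Q$ mass at most $W^2w_ye^{-\alpha d/2}$.

Thus $\mu(Q)=w_y(1\pm e^{-\Omega(d)})$. The set $Q$ lies within $3\sqrt d$ of $y$, and the Cauchy–Schwarz inequality gives
$$\Big\|\int_Q(x-y)\gamma_y\Big\|=\Big\|\int_{Q^c}(x-y)\gamma_y\Big\|\le\sqrt{d\,\gamma_y(Q^c)}.$$
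So the mean of $\mu$ conditioned on $Q$ is within $e^{-\Omega(d)}$ of $y$.

Estimate $w_y$ by the fraction of fresh samples falling in $Q$, and $y$ by their average. Chernoff's bound for the counts, Hoeffding's inequality for each coordinate, and a union bound over centers and coordinates show that $k\ln k\cdot d^{O(1)}$ samples give the stated accuracy with probability at least $0.95$. ∎
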